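\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Worst-Case Rate of SGD under Expected Smoothness:\\ Half the Growth Exponent, with Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the expected smoothness (ES) condition, the noise in stochastic gradient descent (SGD) may grow with the function gap. Existing nonconvex analyses pay for this with a factor $1+LA\eta_k^2$ per iteration, where $L$ is the smoothness constant, $A$ is the gap coefficient in ES, and $\eta_k$ is the step size. We show that the correct factor for small steps is $1+LA\eta_k^2/2$. We (i) prove a convergence theorem with this factor; (ii) match it within a factor of four for every sequence of small steps and every horizon, which gives a necessary and sufficient condition for convergence; and (iii) find the exact leading constant for horizon-scaled schedules. For $\eta_k=\eta/\sqrt{k+1}$ and $\kappa=LA\eta^2<1$, the worst-case squared gradient norm of the best of $K$ iterates is $\Theta(K^{-(1-\kappa)/2})$, where the standard argument gives $O(K^{-1/2+\kappa})$ and needs $\kappa<1/2$. The rate is $\Theta(1/\log K)$ at $\kappa=1$, and SGD can fail to converge for $\kappa>1$. The exponent and the threshold remain sharp for fixed problems in the plane and for finite sums of $L$-smooth losses.
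\end{abstract}

\section{Introduction}
\subsection{Background}
Most large models are trained by stochastic gradient descent (SGD) or one of its variants \cite{bottou}. When the objective $f$ is smooth and nonconvex, progress is usually measured by $\min_{0\le k\le K}\E\norm{\nabla f(\bm x_k)}^2$. How quickly this quantity decreases depends on the step sizes $\eta_k$ and on the noise in the stochastic gradient $g_{\bm v}$.

\subsubsection*{Bounded variance.}
The conditions $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$ go back to Robbins and Monro \cite{rm}. For noise of bounded variance, Ghadimi and Lan \cite{gl} obtained the rate $O(K^{-1/2})$ with a step size tuned to $K$. Drori and Shamir \cite{ds} showed that SGD cannot improve on this order.

\subsubsection*{Expected smoothness.}
Subsampling need not give bounded variance, even for least squares. Building on Gower et al.\ \cite{gower}, Khaled and Richt\'arik \cite{kr} therefore studied the expected smoothness (ES) condition
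\begin{equation}\label{eq:es}
\E_{\bm v}\norm{g_{\bm v}(\bm x)}^2\le 2A(f(\bm x)-f^\star)+B\norm{\nabla f(\bm x)}^2+C,
\end{equation}
where $f^\star=\inf f$. It holds for the usual ways of sampling a finite sum of smooth losses that are bounded below. The term with $A$ creates feedback: noise can raise the gap $f-f^\star$, and a larger gap permits more noise. This paper determines the strength of that feedback. Table~\ref{tab:rates} shows the consequences for common schedules.

\begin{table}[ht]
\centering\small
\caption{Worst-case value of $\min_{0\le k\le K}\E\norm{\nabla f(\bm x_k)}^2$ for $A>0$, $A+LB\ge L$ and $LB\eta<2$, with $\kappa=LA\eta^2$. The first row assumes $(A+LB)\eta\le1$. ``Implicit'' means that the bound contains the unknown expected gaps.}\label{tab:rates}
\begin{tabular}{@{}llll@{}}
\toprule
Step size & Bound in \cite{ki} & Weighted bound \eqref{eq:old} & This paper\\
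\midrule
Constant or cosine, peak $\eta$ & implicit & $O(\frac1{\eta K}+\eta)$ & $\Theta(\min\{1,\frac1{\eta K}+\eta\})$\\
$\eta(k+1)^{-\alpha}$, $\frac12<\alpha<1$ & $O(K^{\alpha-1})$ & $O(K^{\alpha-1})$ & $\Theta(K^{\alpha-1})$\\
$\eta/\sqrt{k+1}$, $\kappa<\frac12$ & implicit & $O(K^{-1/2+\kappa})$ & $\Theta(K^{-(1-\kappa)/2})$\\
$\eta/\sqrt{k+1}$, $\kappa=\frac12$ & implicit & $O(1/\log K)$ & $\Theta(K^{-1/4})$\\
$\eta/\sqrt{k+1}$, $\frac12<\kappa<1$ & implicit & $O(1)$ & $\Theta(K^{-(1-\kappa)/2})$\\
$\eta/\sqrt{k+1}$, $\kappa=1$ & implicit & $O(1)$ & $\Theta(1/\log K)$\\
$\eta/\sqrt{k+1}$, $\kappa>1$ & implicit & $O(1)$ & $\Theta(1)$\\
$\eta(k+1)^{-\alpha}$, $0<\alpha<\frac12$ & implicit & $O(1)$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Motivation}
Write $G_k=\E\norm{\nabla f(\bm x_k)}^2$, $D_k=\E[f(\bm x_k)-f^\star]$ and $\eta_{\max}=\sup_k\eta_k$. The analyses in \cite{ki,kr} both start from the descent inequality for an $L$-smooth function,
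\begin{equation}\label{eq:descent}
D_{k+1}\le(1+LA\eta_k^2)D_k-\eta_k\Big(1-\frac{LB\eta_k}2\Big)G_k+\frac{LC}2\eta_k^2 .
\end{equation}

\subsubsection*{Limitation 1, of Kawamoto and Iiduka \cite{ki}:}
The main theorem of \cite{ki} states that, if $LB\eta_{\max}<2$, then
\begin{equation}\label{eq:ki}
\min_{0\le k\le K}G_k\le\frac{2D_0+2LA\sum_{k<K}\eta_k^2D_k+LC\sum_{k<K}\eta_k^2}{(2-LB\eta_{\max})\sum_{k<K}\eta_k}.
\end{equation}
The right side contains the unknown gaps $D_k$. They are bounded in \cite{ki} by $e^{LAQ}(D_0+LCQ/2)$ when $Q=\sum_k\eta_k^2$ is finite. They are left in the bound for constant and cosine steps and for $\eta(k+1)^{-\alpha}$ with $\alpha\le1/2$. In particular, \eqref{eq:ki} does not decide whether SGD converges with $\eta_k=\eta/\sqrt{k+1}$.

\subsubsection*{Limitation 2, of Khaled and Richt\'arik \cite{kr}:}
For constant steps, \cite[Lemma 2]{kr} eliminates the gaps by weighting \eqref{eq:descent} before summing. Dutta et al.\ \cite{dutta} use this technique for decreasing steps. With the weights $\bar w_k=\prod_{j<k}(1+LA\eta_j^2)^{-1}$, it gives
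\begin{equation}\label{eq:old}
\min_{0\le k\le K}G_k\le\frac{2D_0+(C/A)(1-\bar w_K)}{(2-LB\eta_{\max})\sum_{k<K}\bar w_{k+1}\eta_k}
\end{equation}
for any schedule with $LB\eta_{\max}<2$. When $\sum_k\eta_k^2=\infty$, the coefficient $LA$ in the weights determines the order of this bound, and even whether it tends to zero. We know of no earlier result that lowers this coefficient or shows that it is necessary.

\subsubsection*{Our motivation.}
We want a bound that contains only the problem constants and has the right order for every schedule. Inequality \eqref{eq:descent} charges each noisy step with the full curvature $L$. Sustained curvature $L$, however, produces a large gradient, which pulls the objective back down. Between two stationary points at distance $r$, an $L$-smooth function can rise by only $Lr^2/4$, half of what the descent lemma allows. We capture this effect by replacing $f$ with its Moreau envelope at the critical parameter $1/L$.

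\subsection{Contributions}
\begin{itemize}
\item We prove an explicit bound on the whole range $LB\eta_{\max}<2$ (\textbf{Theorem~\ref{thm:upper}}). Its growth factor is always below $1+LA\eta_k^2$, and it equals $1+LA\eta_k^2/2$ when $(A+LB)\eta_k\le2$.
\item We show that the bound is within a factor of four of the worst case for every horizon and every schedule with $(A+LB)\eta_{\max}\le1$ (\textbf{Theorem~\ref{thm:two}}). It follows that SGD converges on all problems with constants $(L,A,B,C)$ if and only if $\sum_k\eta_k\prod_{j\le k}(1+LA\eta_j^2/2)^{-1}=\infty$ (\textbf{Corollary~\ref{cor:iff}}).
\item For $\eta_k=\zeta(k/K)/\sqrt K$, we compute the exact leading constant of the worst case (\textbf{Theorem~\ref{thm:exact}}). For $C>0$, an explicit increasing profile $\zeta$ minimizes it (\textbf{Corollary~\ref{cor:opt}}).
\item We show that the new exponent cannot be improved by fixing the problem and taking $d=2$ (\textbf{Proposition~\ref{prop:plane}}). For $\eta_k=\eta/\sqrt{k+1}$, it also cannot be improved by requiring every sampled loss to be $L$-smooth (\textbf{Proposition~\ref{prop:sum}}).
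\end{itemize}

\section{Stochastic Minimization Problem and Assumptions}
We use the Euclidean norm, write $\bm e_i$ for the standard basis vectors, and put $[t]_+=\max\{t,0\}$. The problem is to minimize $f\colon\R^d\to\R$ using a jointly measurable stochastic gradient $g_{\bm v}(\bm x)$. The main example, as in \cite{ki,kr}, is $f=\frac1n\sum_if_i$ with $g_{\bm v}=\frac1n\sum_iv_i\nabla f_i$ and $\E v_i=1$. Fix $L,A,\Delta>0$ and $B,C\ge0$.

\begin{assumption}[$L$-smoothness]\label{as:1}
The function $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Lower boundedness]
The infimum $f^\star$ is finite, and the deterministic initial point satisfies $f(\bm x_0)-f^\star\le\Delta$.
\end{assumption}
\begin{assumption}[Unbiasedness]
$\E_{\bm v}g_{\bm v}(\bm x)=\nabla f(\bm x)$ for every $\bm x\in\R^d$.
\end{assumption}
\begin{assumption}[Expected smoothness]\label{as:4}
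Inequality \eqref{eq:es} holds for every $\bm x\in\R^d$.
\end{assumption}

A problem satisfying Assumptions~\ref{as:1}--\ref{as:4} is called \emph{admissible}. We use two standard consequences of smoothness. The first is $\norm{\nabla f(\bm x)}^2\le2L(f(\bm x)-f^\star)$. The second is
\begin{equation}\label{eq:I}
f(\bm y)\le f(\bm x)+\frac12\ip{\nabla f(\bm x)+\nabla f(\bm y)}{\bm y-\bm x}+\frac L4\norm{\bm y-\bm x}^2-\frac1{4L}\norm{\nabla f(\bm y)-\nabla f(\bm x)}^2 ;
\end{equation}
see \cite{thg}. This is the inequality $h(\bm y)\ge h(\bm x)+\ip{\nabla h(\bm x)}{\bm y-\bm x}+\frac1{4L}\norm{\nabla h(\bm y)-\nabla h(\bm x)}^2$ for the convex, $2L$-smooth function $h=\frac L2\norm\cdot^2-f$.

\begin{remark}[Condition used in the lower bounds]
Our lower bounds assume
\begin{equation}\label{eq:H}
A+LB\ge L .
\end{equation}
Under \eqref{eq:H}, an unbiased stochastic gradient satisfies \eqref{eq:es} at $\bm x$ whenever its variance there is at most
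\begin{equation}\label{eq:V}
V(\bm x)\coloneqq2A\Big(f(\bm x)-f^\star-\frac{\norm{\nabla f(\bm x)}^2}{2L}\Big)+C\ \ge0 .
\end{equation}
In particular, the exact gradient satisfies \eqref{eq:es}. Condition \eqref{eq:H} holds if $B\ge1$. It also holds for the constants of all three sampling schemes in \cite[Proposition 3]{kr} and \cite{ki}, when $L$ is at most the average smoothness constant of the components.
\end{remark}

\subsection{Bounding the Moreau Envelope}
Define
\[
\Phi(\bm x)\coloneqq\min_{\bm y}\Big\{f(\bm y)-f^\star+\frac L2\norm{\bm y-\bm x}^2\Big\},\qquad H(\bm x)\coloneqq f(\bm x)-f^\star-\Phi(\bm x).
\]
The minimum exists by coercivity. The function $\Phi$ is upper semicontinuous and hence measurable. The minimizer need not be unique.

\begin{proposition}[Envelope inequalities]\label{prop:env}
Let $\bm y$ be any minimizer defining $\Phi(\bm x)$, and put $\bm p=L(\bm x-\bm y)$ and $\bm g=\nabla f(\bm x)$. Then
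\begin{gather}
\Phi(\bm x+\bm u)\le\Phi(\bm x)+\ip{\bm p}{\bm u}+\frac L4\norm{\bm u}^2\quad(\bm u\in\R^d),\label{eq:e1}\\
\frac{\norm{\bm g}^2}{4L}\le H(\bm x)\le\Phi(\bm x),\label{eq:e2}\\
\ip{\bm p}{\bm g}\ge LH(\bm x)+\frac14\norm{\bm g}^2.\label{eq:e3}
\end{gather}
\end{proposition}
\begin{proof}
Optimality gives $\bm p=\nabla f(\bm y)$, and $\Phi(\bm x)=f(\bm y)-f^\star+\norm{\bm p}^2/(2L)$. Use the trial point $\bm y+\bm u/2$ for $\Phi(\bm x+\bm u)$. The function term and the quadratic term each increase by at most $\frac12\ip{\bm p}{\bm u}+\frac L8\norm{\bm u}^2$, which proves \eqref{eq:e1}.

The trial point $\bm x-\bm g/(2L)$ for $\Phi(\bm x)$ gives the first inequality in \eqref{eq:e2}. The descent lemma gives $f(\bm x)\le f(\bm y)+3\norm{\bm p}^2/(2L)$, so $H(\bm x)\le\norm{\bm p}^2/L$. Since $f(\bm y)-f^\star\ge\norm{\bm p}^2/(2L)$, we also have $\norm{\bm p}^2/L\le\Phi(\bm x)$. This proves \eqref{eq:e2}.

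Finally, \eqref{eq:I} with $\bm x$ and $\bm y$ exchanged gives
\[
LH(\bm x)=L(f(\bm x)-f(\bm y))-\tfrac12\norm{\bm p}^2\le\tfrac12\ip{\bm g}{\bm p}+\tfrac14\norm{\bm p}^2-\tfrac14\norm{\bm g-\bm p}^2=\ip{\bm p}{\bm g}-\tfrac14\norm{\bm g}^2.\qedhere
\]
\end{proof}

\section{Main Result}
We study the iteration
\[
\bm x_{k+1}=\bm x_k-\eta_kg_{\bm v_k}(\bm x_k),
\]
where the $\eta_k>0$ are deterministic and the $\bm v_k$ are independent copies of $\bm v$. Smoothness and ES give $\E\norm{\bm x_k}^2<\infty$ by induction, so all expectations below are finite. Put $\beta_k=1-LB\eta_k/2$ and
\[
q_k\coloneqq\frac{LA\eta_k^2}2+L\eta_k\Big[\frac{A\eta_k}2-\beta_k\Big]_+,\qquad c_k\coloneqq\max\Big\{\beta_k-\frac{A\eta_k}4,\ \frac{\beta_k}2\Big\}.
\]
If $LB\eta_k<2$, then $c_k>0$ and $q_k<LA\eta_k^2$. If $(A+LB)\eta_k\le2$, then $q_k=LA\eta_k^2/2$.

\begin{lemma}[One-step descent of the envelope]\label{lem:step}
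Let Assumptions~\ref{as:1}--\ref{as:4} hold and let $LB\eta_k<2$. Then
\[
\E[\Phi(\bm x_{k+1})\mid\bm x_k]\le(1+q_k)\Phi(\bm x_k)-\frac{c_k\eta_k}2\norm{\nabla f(\bm x_k)}^2+\frac{LC}4\eta_k^2 .
\]
\end{lemma}
\begin{proof}
Fix $\bm x=\bm x_k$, drop the index $k$, and use the notation of Proposition~\ref{prop:env}. By \eqref{eq:e1}, unbiasedness, ES, and then \eqref{eq:e3},
\begin{align}
\E_{\bm v}\Phi(\bm x-\eta g_{\bm v}(\bm x))&\le\Phi-\eta\ip{\bm p}{\bm g}+\frac{L\eta^2}4\big(2A(\Phi+H)+B\norm{\bm g}^2+C\big)\notag\\
&\le\Big(1+\frac{LA\eta^2}2\Big)\Phi-L\eta\Big(1-\frac{A\eta}2\Big)H-\frac\eta4(1-LB\eta)\norm{\bm g}^2+\frac{LC}4\eta^2,\label{eq:raw}
\end{align}
where $\Phi$ and $H$ are evaluated at $\bm x$. Let $\nu=[A\eta/2-\beta]_+$, and add $L\eta\nu(\Phi-H)\ge0$ to the right side. The coefficient of $\Phi$ becomes $1+q$. The coefficient of $H$ becomes $-L\eta(1-A\eta/2+\nu)$, which is nonpositive because $1-A\eta/2+\nu\ge1-\beta\ge0$. We may therefore replace $H$ by its lower bound $\norm{\bm g}^2/(4L)$. The resulting coefficient of $\norm{\bm g}^2$ is $-\frac\eta4(2\beta-A\eta/2+\nu)=-c\eta/2$.
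\end{proof}

\begin{theorem}[Convergence guarantee with half the growth exponent]\label{thm:upper}
Let Assumptions~\ref{as:1}--\ref{as:4} hold, let $LB\eta_{\max}<2$, and put $\hat w_k=\prod_{j<k}(1+q_j)^{-1}$. Then, for every $K\ge1$,
\begin{equation}\label{eq:main}
\min_{0\le k\le K}\E\norm{\nabla f(\bm x_k)}^2\le\min_{0\le m\le K}\frac{2\Delta+(C/A)(1-\hat w_m)}{1/(2L)+\sum_{k<m}c_k\hat w_{k+1}\eta_k}
\end{equation}
and
\begin{equation}\label{eq:gap}
\E[f(\bm x_K)-f^\star]\le\frac{2\Delta+(C/A)(1-\hat w_K)}{\hat w_K}.
\end{equation}
\end{theorem}
\begin{proof}
Take expectations in Lemma~\ref{lem:step}, multiply by $\hat w_{k+1}$, and sum over $k<m$. The envelope terms telescope. The noise terms are controlled by
\[
\tfrac12LA\eta_k^2\hat w_{k+1}\le q_k\hat w_{k+1}=\hat w_k-\hat w_{k+1}.
\]
Also $\Phi(\bm x_0)\le\Delta-G_0/(4L)$ by \eqref{eq:e2}. Hence
\begin{equation}\label{eq:summed}
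\hat w_m\E\Phi(\bm x_m)+\frac{G_0}{4L}+\frac12\sum_{k<m}c_k\hat w_{k+1}\eta_kG_k\le\Delta+\frac C{2A}(1-\hat w_m).
\end{equation}
Dropping the first term and bounding each $G_k$ below by the minimum gives \eqref{eq:main}. Keeping only the first term, with $m=K$, gives \eqref{eq:gap}, because $f-f^\star\le2\Phi$ by \eqref{eq:e2}.
\end{proof}

We next compare this guarantee with the true worst case. For a given schedule, let $W_K$ be the supremum of $\min_{0\le k\le K}G_k$ over all admissible problems in all dimensions. Define
\[
w_k\coloneqq\prod_{j<k}\Big(1+\frac{LA\eta_j^2}2\Big)^{-1},\qquad T_K\coloneqq\sum_{k<K}w_{k+1}\eta_k,\qquad\Gamma_K\coloneqq\min_{0\le m\le K}\frac{\Delta+C(1-w_m)/(2A)}{1/(2L)+T_m}.
\]
The next two results are proved in Appendix~\ref{app:two}.

\begin{theorem}[Worst case for every schedule]\label{thm:two}
Assume \eqref{eq:H}. For any positive step sizes and any $K\ge1$, there is an admissible finite sum with two uniformly sampled components on which $\norm{\nabla f(\bm x_k)}^2=\Gamma_K$ for all $0\le k\le K$ on every sample path. If $(A+LB)\eta_{\max}\le1$, then
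\[
\Gamma_K\le W_K\le\frac{2\Gamma_K}{1-(A+2LB)\eta_{\max}/4}\le4\Gamma_K,
\]
and the supremum of $D_K$ over admissible problems is at least half the right side of \eqref{eq:gap}.
\end{theorem}

\begin{corollary}[Necessary and sufficient step-size condition]\label{cor:iff}
Assume \eqref{eq:H}, $LB\eta_{\max}<2$, and $(A+LB)\eta_k\le1$ for all large $k$. Then $W_K=\Theta(1/(1+T_K))$, and the following are equivalent:
\begin{enumerate}
\item[(a)] $T_K\to\infty$;
\item[(b)] $\min_{k\le K}G_k\to0$ on every admissible problem;
\item[(c)] $\min_{k\le K}G_k\to0$ on every admissible problem in $\R^2$.
\end{enumerate}
When they hold, every admissible problem satisfies $\min_{k\le K}G_k=o(1/T_K)$ and, almost surely, $\min_{k\le K}\norm{\nabla f(\bm x_k)}^2=o(1/T_K)$.
\end{corollary}

\begin{remark}[Polynomial decay]
Let $\eta_k=\eta(k+1)^{-\alpha}$ with $LB\eta<2$, assume \eqref{eq:H}, and put $\kappa=LA\eta^2$. For $\alpha>1/2$, the weights have a positive limit. Thus $W_K=\Theta(K^{\alpha-1})$ for $1/2<\alpha<1$ and $W_K=\Theta(1/\log K)$ for $\alpha=1$, so these rates of \cite{ki} are tight. For $\alpha=1/2$, we have $w_k=\Theta(k^{-\kappa/2})$ and $T_K=\Theta(\sum_{k=1}^Kk^{-(1+\kappa)/2})$. Therefore
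\[
W_K=\begin{cases}\Theta(K^{-(1-\kappa)/2}),&\kappa<1,\\ \Theta(1/\log K),&\kappa=1,\\ \Theta(1),&\kappa>1.\end{cases}
\]
For $0<\alpha<1/2$, we have $w_k\le\exp(-ck^{1-2\alpha})$ for some $c>0$, so $T_K$ is bounded. SGD can then fail to converge, however small $\eta$ is.
\end{remark}

\begin{remark}[Constant and cosine step sizes]
Let $(A+LB)\eta_{\max}\le1$ and $Q_K=\sum_{k<K}\eta_k^2$. We have
\[
\eta_{\max}T_K\ge\sum_{k<K}w_{k+1}\eta_k^2=\frac{2(1-w_K)}{LA}\ge\frac{Q_K}{1+LAQ_K/2}.
\]
Since $c_k\ge1/2$, Theorem~\ref{thm:upper} gives
\[
W_K\le\frac{4\Delta\eta_{\max}}{Q_K}+L\eta_{\max}(2A\Delta+C).
\]
For $\eta_k=\eta$ and for $\eta_k=\frac\eta2(1+\cos\frac{\pi k}K)$, we have $Q_K\ge3\eta^2K/8$, so this bound is $O(1/(\eta K)+\eta)$. In both cases the terms $w_{k+1}\eta_k$ decrease and the first $\lceil K/2\rceil$ steps are at least $\eta/2$. Hence $T_K\le\min\{\eta K,8/(LA\eta)\}$. Together with Theorem~\ref{thm:two} and $W_K\le2L\Delta$, this gives the last entry in the first row of Table~\ref{tab:rates}.
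\end{remark}

When $LA\sum_k\eta_k^2$ is small, \eqref{eq:old} can be smaller than \eqref{eq:main} by a constant factor. For horizon-scaled schedules, a time-dependent combination of the two descent inequalities removes this loss and is asymptotically exact. Call $\zeta\colon[0,1]\to[0,\infty)$ a \emph{profile} if it is continuous and is positive on $[0,1)$. For $\gamma\ge0$, let $U_\gamma$ solve
\begin{equation}\label{eq:ode}
U'=\varphi\Big(\frac L2\zeta^2(2AU+C)-\gamma\zeta\Big),\qquad U(0)=\Delta,\qquad\varphi(z)\coloneqq\min\{z,z/2\}.
\end{equation}
The function $\varphi$ expresses that the gap rises at half the rate allowed by \eqref{eq:descent}, but falls at the full rate. The next two results are proved in Appendix~\ref{app:exact}.

\begin{theorem}[Exact leading constant]\label{thm:exact}
Assume \eqref{eq:H}, let $\zeta$ be a profile, and let $\eta_k=\zeta(k/K)/\sqrt K$ for $k<K$. There is a unique $\gamma=\gamma(\zeta)>0$ with $\min_{[0,1]}U_\gamma=0$, and
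\[
\lim_{K\to\infty}\sqrt K\,W_K=\gamma(\zeta).
\]
\end{theorem}

\begin{corollary}[Constant and optimal profiles]\label{cor:opt}
A constant profile has $\gamma(\zeta)=L\zeta\big(A\Delta/(1-e^{-LA\zeta^2})+C/2\big)$. Every profile satisfies $\gamma(\zeta)\ge\gamma^\star\coloneqq\sqrt{2L\Delta(A\Delta+C)}$. If $C>0$, equality holds for the increasing profile
\[
\zeta^\star(t)=\frac{\gamma^\star}{L\sqrt{(1-t)(2A\Delta+C)^2+tC^2}} .
\]
\end{corollary}

\section{Worst-Case Problems}
This section states the three constructions behind our lower bounds. Their proofs, in Appendices~\ref{app:real}--\ref{app:sum}, do not use the results of the previous section.

\subsection{Finite Sums with a Prescribed Trajectory}
The first problem has three parts. A slope of size $a_k$ keeps the gradient away from zero and uses up the gap. Noise of size $\sigma_k$ in a new coordinate raises the gap without creating a gradient. Noise of size $\rho_k$ in a quadratic bowl maintains an additional squared gradient $Y_k$. The first two parts follow the design of Drori and Shamir \cite{ds}, whose function gains $L\eta_k^2\sigma^2/16$ per step. Here the gain enters an exponent, and we need the sharp coefficient $L/4$.

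\begin{proposition}[Realization of a trajectory]\label{prop:real}
Assume \eqref{eq:H}. Let $a_k>0$, $Y_k\ge0$ and $S_k\ge a_k^2/(2L)$ for $0\le k\le K$. Suppose that, for $k<K$, there are $\rho_k,\sigma_k\ge0$ with
\begin{align}
|a_{k+1}-a_k|&\le L\eta_ka_k,\label{eq:r1}\\
Y_{k+1}&=(1-L\eta_k)^2Y_k+L^2\eta_k^2\rho_k^2,\label{eq:r2}\\
S_{k+1}&=S_k+\tfrac14L\eta_k^2\sigma_k^2-\tfrac12\eta_ka_k(a_k+a_{k+1}),\label{eq:r3}\\
\rho_k^2+\sigma_k^2&\le2A\big(S_k-a_k^2/(2L)\big)+C.\label{eq:r4}
\end{align}
Then there are an $L$-smooth $f=(f_1+f_2)/2$ on $\R^{2K+2}$ with $f^\star=0$ and a point $\bm x_0$ such that uniform sampling of one component satisfies \eqref{eq:es} and, on every sample path,
\[
f(\bm x_k)=S_k+\frac{Y_k}{2L},\qquad\norm{\nabla f(\bm x_k)}^2=a_k^2+Y_k\qquad(0\le k\le K).
\]
\end{proposition}

\subsection{One Problem in the Plane}
The preceding problem and its dimension depend on $K$. With a general stochastic gradient, rare large jumps give a single problem that works for all horizons.

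\begin{proposition}[A fixed planar problem]\label{prop:plane}
Assume \eqref{eq:H} and $(A+LB)\eta_k\le1$ for all large $k$. For each $\varepsilon\in(0,1/2]$, there are an admissible problem in $\R^2$ and $c>0$ such that $G_k\ge c(1+T_k)^{-1-\varepsilon}$ for all $k\ge0$.
\end{proposition}

When $T_K\to\infty$, the last statement of Corollary~\ref{cor:iff} shows that $\varepsilon=0$ is impossible in its setting.

\subsection{Finite Sums of $L$-Smooth Losses}
The components in Proposition~\ref{prop:real} may have much larger smoothness constants than their average. Suppose instead that all $f_i$ are $L$-smooth and nonnegative with a common zero, and that each step samples one index uniformly. Then $\norm{\nabla f_i}^2\le2Lf_i$, so ES holds with $(A,B,C)=(L,0,0)$. For $\eta_k=\eta/\sqrt{k+1}$, Theorem~\ref{thm:upper} gives $O(K^{-(1-L^2\eta^2)/2})$ if $\eta<1/L$ and $O(1/\log K)$ if $\eta=1/L$.

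\begin{proposition}[Sharpness for smooth components]\label{prop:sum}
Let $\eta_k=\eta/\sqrt{k+1}$ and $0<\nu<\min\{L^2\eta^2,2\}$. There is $c>0$ such that, for every $K$, some finite sum of this kind has $f(\bm x_0)=\Delta$ and, with probability at least $1/2$,
\[
\norm{\nabla f(\bm x_k)}^2\ge c\,(k+1)^{-(1-\nu)/2}\qquad\text{for all }0\le k\le K.
\]
\end{proposition}

Thus the exponent $(1-L^2\eta^2)/2$ is optimal on this class for $\eta<1/L$. A guarantee that tends to zero uniformly over the class exists if and only if $\eta\le1/L$.

\section{Related Work}
The closest upper bounds are those of \cite{ki,kr,dutta}. Product weights are classical \cite{rs}, and almost sure little-$o$ rates for the best iterate appear in \cite{sgd}. Using the Moreau envelope as a potential for nonconvex stochastic methods is due to Davis and Drusvyatskiy \cite{dd}. Grimmer and Shen \cite{gs} and Condat and Richt\'arik \cite{cr} use envelopes in exact analyses of convex SGD, where the envelope has smaller curvature than the objective. The new step here is \eqref{eq:e3}, which absorbs the part of the noise caused by $f-f^\star-\Phi$. The simpler substitution $f-f^\star\le2\Phi$ would restore the factor $1+LA\eta_k^2$. Our lower bounds use smooth interpolation \cite{thg} and build on \cite{ds}.

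Wu \cite{wu} proves high-probability bounds under gap-dependent noise with steps tuned to the horizon. Vaidyan et al.\ \cite{vaf} obtain, for convex problems with distance-dependent noise, an upper bound whose exponent also depends on the step-size constant. Alimisis et al.\ \cite{ail} derive increasing step sizes from gap-dependent smoothness, whereas in Corollary~\ref{cor:opt} they come from gap-dependent noise.

\section{Conclusions}
For small steps under ES, the worst-case growth factor of the function gap is $1+LA\eta_k^2/2$, and the sum $T_K$ determines the worst-case rate of SGD. This replaces the implicit bound \eqref{eq:ki} with an explicit one that cannot be improved in order. We do not claim that $q_k$ is sharp when $(A+LB)\eta_k>2$, or that the bounds are tight when $A+LB<L$. For individually smooth losses, we have proved sharpness only for single-sample square-root schedules. Other schedules and larger batches on that class remain open.

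\appendix
\section{Auxiliary Lemmas}
The first lemma is the interpolation theorem of \cite{thg} with a lower bound on the interpolant; compare \cite{ds}. We prove the form that we need.

\begin{lemma}[Nonnegative interpolation]\label{lem:interp}
Let $(\bm x_i,\bm g_i,F_i)$ be a nonempty family of points, gradients and values such that \eqref{eq:I} holds for every ordered pair and $F_i\ge\norm{\bm g_i}^2/(2L)$. Then some $L$-smooth $f\ge0$ on $\R^d$ has $f(\bm x_i)=F_i$ and $\nabla f(\bm x_i)=\bm g_i$ for all $i$. If the family is finite, $f$ can be taken to vanish outside a bounded set.
\end{lemma}
\begin{proof}
Put $\bm z_i=\bm x_i-\bm g_i/L$, $P_i=F_i-\norm{\bm g_i}^2/(2L)$ and
\[
\ell_j(\bm z)=P_j+\ip{\bm g_j}{\bm z-\bm z_j}-\tfrac L4\norm{\bm z-\bm z_j}^2 .
\]
Expanding the squares shows that \eqref{eq:I} for $(\bm x,\bm y)=(\bm x_i,\bm x_j)$ is equivalent to $P_i\ge\ell_j(\bm z_i)$. Hence $P=\max\{0,\sup_j\ell_j\}$ satisfies $P(\bm z_i)=P_i$. The function $\Lambda=P+\frac L2\norm\cdot^2$ is proper, closed and $L/2$-strongly convex. Set
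\[
f(\bm x)=\min_{\bm z}\Big\{P(\bm z)+\frac L2\norm{\bm x-\bm z}^2\Big\}=\frac L2\norm{\bm x}^2-\Lambda^*(L\bm x).
\]
The map $\bm x\mapsto\Lambda^*(L\bm x)$ is convex and $2L$-smooth, so $f$ is $L$-smooth. The convex minorant $\ell_i+\frac L2\norm\cdot^2$ touches $\Lambda$ at $\bm z_i$, where its gradient is $L\bm x_i$. Thus $L\bm x_i\in\partial\Lambda(\bm z_i)$, and the minimum for $\bm x_i$ is attained at $\bm z_i$. This gives $f(\bm x_i)=F_i$ and $\nabla f(\bm x_i)=L(\bm x_i-\bm z_i)=\bm g_i$. Finally, $0\le f\le P$, and $P$ vanishes outside a bounded set if the family is finite.
\end{proof}

\begin{lemma}[Slopes]\label{lem:slope}
Let $a_k>0$ be a finite or infinite sequence with $|a_{k+1}-a_k|\le\mu\eta_ka_k$, and let $s_{k+1}=s_k+\eta_ka_k$. There is a $\mu$-smooth $\chi\colon\R\to\R$ with $\chi(s_0)=0$, $\chi'(s_k)=-a_k$ and $\chi(s_{k+1})-\chi(s_k)=-\frac12\eta_ka_k(a_k+a_{k+1})$.
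\end{lemma}
\begin{proof}
The piecewise linear function through the points $(s_k,-a_k)$ is $\mu$-Lipschitz. Extend it to $\R$ by its limiting values and integrate from $s_0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:real}}\label{app:real}
\begin{proof}
\emph{The objective.} Take $s_k$ and $\chi$ from Lemma~\ref{lem:slope}, with $s_0=0$ and $\mu=L$. A node of level $k$ is a point $(s_k,\bm y)\in\R\times\R^K$ with
\[
\bm y=(\pm\eta_0\sigma_0,\dots,\pm\eta_{k-1}\sigma_{k-1},0,\dots,0).
\]
Give it the gradient $(-a_k,\bm0)$ and the value $S_k$. By \eqref{eq:r3}, $S_k=S_0+\chi(s_k)+\frac L4\norm{\bm y}^2$. If $\bm y$ and $\bm y'$ have levels $j\le k$, then
\[
\norm{\bm y'-\bm y}^2\ge\sum_{j\le l<k}\eta_l^2\sigma_l^2=\big|\norm{\bm y'}^2-\norm{\bm y}^2\big| .
\]
Adding $L/4$ times this inequality to \eqref{eq:I} for $\chi$ shows that the data satisfy \eqref{eq:I} in both orders. Let $h\ge0$ be the interpolant from Lemma~\ref{lem:interp}. For $\bm u\in\R^{K+1}$, put $f(s,\bm y,\bm u)=h(s,\bm y)+\frac L2\norm{\bm u}^2$. Then $f$ is $L$-smooth and $f^\star=0$.

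\emph{The trajectory.} Start at $\bm x_0=(0,\bm0,\sqrt{Y_0}\,\bm e_{K+1}/L)$. At step $k$, use the direction $\nabla f(\bm x_k)\pm\bm\xi_k$, where $\bm\xi_k=(0,\sigma_k\bm e_{k+1},\rho_k\bm e_{k+1})$. For every choice of signs, the first two blocks of $\bm x_k$ form a node of level $k$. Since $\bm u_k\perp\bm e_{k+1}$ for $k<K$, \eqref{eq:r2} gives $L^2\norm{\bm u_k}^2=Y_k$. The values and gradient norms are therefore as claimed.

\emph{The components.} Let $Z$ be the finite set of points reachable at times $k<K$. The first coordinate of $\bm z\in Z$ determines its time $k(\bm z)$. By \eqref{eq:r4}, $\norm{\bm\xi_{k(\bm z)}}^2\le V(\bm z)$, with $V$ as in \eqref{eq:V}. Take $r>0$ so small that the balls of radius $r$ around the points of $Z$ are disjoint, and define
\[
\psi(\bm x)=\sum_{\bm z\in Z}\ip{\bm\xi_{k(\bm z)}}{\bm x-\bm z}\big[1-\norm{\bm x-\bm z}/r\big]_+^3,\qquad f_1=f+\psi,\quad f_2=f-\psi .
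\]
Then $\psi$ is continuously differentiable and $\nabla\psi(\bm z)=\bm\xi_{k(\bm z)}$. So uniform sampling produces the trajectories above, and its variance at $\bm x$ is $\norm{\nabla\psi(\bm x)}^2$.

In the ball around $\bm z$, write $t=\norm{\bm x-\bm z}/r$ and $\bm\xi=\bm\xi_{k(\bm z)}$. The vector $\nabla\psi(\bm x)$ is the image of $\bm\xi$ under a symmetric matrix with eigenvalues $(1-t)^3$ and $(1-t)^2(1-4t)$. Both have absolute value at most $1-t$. Hence
\[
\norm{\nabla\psi(\bm x)}^2\le(1-t)\norm{\bm\xi}^2\le V(\bm z)-\norm{\bm\xi}^2\norm{\bm x-\bm z}/r .
\]
If $\bm\xi\ne\bm0$, the right side is at most $V(\bm x)$ for small $r$, because $V$ is locally Lipschitz. At all remaining points, $\nabla\psi=\bm0$ and $V\ge0$. Thus \eqref{eq:es} holds everywhere.
\end{proof}

\section{Proof of Proposition~\ref{prop:plane}}
\begin{proof}
Replacing $(f,g_{\bm v},\eta_k,A,C,\Delta)$ by $(f/L,g_{\bm v}/L,L\eta_k,A/L,C/L^2,\Delta/L)$ preserves the iterates and the weights. We may thus take $L=1$. By \eqref{eq:H}, there is $k_0$ such that $\eta_k\le1$ and $A\eta_k\le1$ for $k\ge k_0$. Put $\tau_k=A\eta_k^2/2$ and $\omega_k=(1+T_k)^{-1-\varepsilon}$. For $\delta>0$, let
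\[
b_k=\sqrt{\delta w_m\omega_m},\qquad m=\max\{k,k_0\}.
\]
Since $1+T_{k+1}\le(1+\eta_k)(1+T_k)$, for $k\ge k_0$ we have
\[
1\ge b_{k+1}/b_k\ge(1+\tau_k)^{-1/2}(1+\eta_k)^{-3/4}\ge1-\eta_k
\]
and
\[
\eta_kw_k\omega_k\le5(T_{k+1}-T_k)\omega_{k+1}\le5\int_{T_k}^{T_{k+1}}(1+t)^{-1-\varepsilon}\,dt .
\]
We can therefore fix $\delta\le1/12$ with $\sum_k\eta_kb_k^2\le1/4$. Set $\pi_0=1$ and $\pi_{k+1}=\pi_k-\frac12\eta_kb_k(b_k+b_{k+1})$. Then $3/4\le\pi_k\le1$ and $b_k^2\le\delta w_k\le1/12$.

\emph{Rails.} A rail is specified by a height $h>0$, an ordinate $y$, a starting time $j$ and an abscissa $s_j$. It consists of the points $(s_k,y)$, $k\ge j$, where $s_{k+1}=s_k+\eta_k\sqrt h\,b_k$. The point $(s_k,y)$ has value $h\pi_k$ and gradient $(-\sqrt h\,b_k,0)$. Each value is at least half the squared gradient norm. By Lemma~\ref{lem:slope}, the data on one rail satisfy \eqref{eq:I}.

Consider two data with values $F,F'$, gradients $(g,0),(g',0)$ and ordinates $y,y'$, where $F\ge g^2/2$ and $F'\ge g'^2/2$. Minimizing over the difference of the abscissas shows that the right side of \eqref{eq:I} is at least $F-(g^2+g'^2)/2+(y-y')^2/4$. Thus \eqref{eq:I} holds in both orders if
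\begin{equation}\label{eq:sep}
(y-y')^2/4\ge\max\{F+g^2/2,\ F'+g'^2/2\}.
\end{equation}

\emph{The objective.} Begin with a rail of height $\Delta$ that starts at the origin at time $0$. Add the point $(0,3\sqrt\Delta)$ with value and gradient zero; it satisfies \eqref{eq:sep} against this rail. For $k=0,1,\dots$, treat in turn each of the finitely many rails with starting time at most $k$. If the rail has height $h$ and its point at time $k+1$ is $(s_{k+1},y)$, create two rails that start at time $k+1$ from $(s_{k+1},y\pm R)$, with height
\[
h'=\frac{R^2}{4(\pi_k+b_k^2)} .
\]
On the new rails, $F+g^2/2\le h'(\pi_k+b_k^2/2)=\theta R^2/4$, where $\theta<1$ does not depend on $R$. The earlier data have finitely many ordinates, and $F+g^2/2$ is bounded on them. Hence we can take $R$ so large that \eqref{eq:sep} holds between each new rail and all other data created so far, and
\[
p\coloneqq2A\eta_k^2h(\pi_k-b_k^2/2)/R^2\le\min\{1,\tau_kb_k^2\}.
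\]
Lemma~\ref{lem:interp}, applied to all the data, gives a $1$-smooth $f$ with $f^\star=0$ and $f(\bm0)=\Delta$.

\emph{The stochastic gradient.} At the point $(s_k,y)$ of the rail just treated, add $(0,\pm R/\eta_k)$ to $\nabla f$ with probability $p/2$ each, and add nothing otherwise. Off the countably many rail points, return $\nabla f$. This can be realized measurably with $\bm v$ uniform on $[0,1]$. The variance at $(s_k,y)$ is $pR^2/\eta_k^2=2A(f-\norm{\nabla f}^2/2)$, so the problem is admissible by \eqref{eq:V}.

Started at the origin, $\bm x_k$ is always the time-$k$ point of a rail. Let $h_k$ be the height of that rail. Using $\pi_k\ge3/4$, $b_k^2\le\delta w_k$ and $\tau_kw_{k+1}=w_k-w_{k+1}$, we obtain
\[
\frac{\E[h_{k+1}\mid\bm x_k]}{h_k}=1-p+\tau_k\frac{\pi_k-b_k^2/2}{\pi_k+b_k^2}\ge1+\tau_k-3\tau_kb_k^2\ge(1+\tau_k)\big(1-3\delta(w_k-w_{k+1})\big).
\]
It follows that $w_k\E h_k\ge(1-3\delta)\Delta\ge3\Delta/4$. Hence $G_k=b_k^2\E h_k\ge\frac34\Delta\delta\omega_k$ for $k\ge k_0$. Since $G_k>0$ for the finitely many $k<k_0$, the claim follows.
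\end{proof}

\section{Proof of Proposition~\ref{prop:sum}}\label{app:sum}
\begin{proof}
Normalize $L=1$ as above, and choose $\theta>0$ with $4\eta\theta<\eta^2-\nu$. For an integer $k_0$, put
\[
m_k=\max\{k+1,k_0\},\qquad\sigma_k=m_k^{\nu/4},\qquad a_k=\sqrt\theta\,m_k^{(\nu-1)/4},\qquad r_k=\eta_k\sigma_k .
\]
The sequence $(r_k)$ is nonincreasing because $\nu<2$. The ratios $|a_{k+1}-a_k|/(\eta_ka_k)$ and $|\sigma_{k+1}-\sigma_k|/(\eta_ka_k)$ vanish for $k+1<k_0$. For the remaining $k$, they are $O((k+1)^{-1/2})$ and $O((k+1)^{-1/4})$, with constants independent of $k_0$. Fix $k_0$ so that both are at most $1/2$. Take $s_k$ and $\chi$ from Lemma~\ref{lem:slope}, with $s_0=0$ and $\mu=1/2$. Then $|\sigma_k-\sigma_j|\le|s_k-s_j|/2$ for all $j,k$.

Define $F_k=F_0+\chi(s_k)+\frac14\sum_{l<k}r_l^2$. As $k\to\infty$,
\[
F_k-F_0-\frac{a_k^2+\sigma_k^2}2=\Big(\frac{\eta^2}{2\nu}-\frac{2\eta\theta}\nu-\frac12+o(1)\Big)k^{\nu/2}\to\infty .
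\]
So we can fix $F_0>0$, independently of $K$, such that $F_k\ge(a_k^2+\sigma_k^2)/2$ for all $k$.

Let $n\ge2K^2$. A node of level $k\le K$ is a point $(s_k,\bm y)\in\R\times\R^n$ with $\bm y=\sum_{l<k}r_l\bm e_{i_l}$, where the $i_l$ are distinct. For the $i$-th loss, prescribe the value $F_k$ and the gradient $(-a_k,-\sigma_k\bm e_i)$ at every node of level $k$ with $y_i=0$.

To check \eqref{eq:I}, let $\bm y,\bm y'$ belong to two such nodes, of levels $j\le k$. Since $(r_l)$ is nonincreasing, any $j$ entries of $\bm y'$ have joint norm at most $\norm{\bm y}$. Thus $\ip{\bm y}{\bm y'}\le\norm{\bm y}^2$, and
\[
\tfrac14\big|\norm{\bm y'}^2-\norm{\bm y}^2\big|\le\tfrac14\norm{\bm y'-\bm y}^2 .
\]
Inequality \eqref{eq:I} for the $1/2$-smooth function $\chi$, used in both orders, gives
\begin{align*}
\big|\chi(s_k)-\chi(s_j)+\tfrac12(a_j+a_k)(s_k-s_j)\big|&\le\tfrac18(s_k-s_j)^2-\tfrac12(a_k-a_j)^2\\
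&\le\tfrac14(s_k-s_j)^2-\tfrac14(a_k-a_j)^2-\tfrac14(\sigma_k-\sigma_j)^2 .
\end{align*}
Because $\bm e_i\perp\bm y'-\bm y$, the sum of these inequalities proves \eqref{eq:I} for the two nodes in both orders. Lemma~\ref{lem:interp} now gives $1$-smooth functions $f_i\ge0$. They vanish outside a bounded set and so have a common zero.

Start at $\bm x_0=\bm0$, where $f(\bm x_0)=F_0$. With probability at least $1-K^2/n\ge1/2$, the first $K$ sampled indices are distinct. On this event, $\bm x_k$ is a node of level $k$ for all $k\le K$. At that node, $n-k$ of the losses have first partial derivative $-a_k$. The other $k$ gradients have norm at most $(a_0^2+\sigma_0^2)^{1/2}+\norm{\bm x_k}$, which does not depend on $n$. For large $n$, therefore, $\norm{\nabla f(\bm x_k)}\ge a_k/2$ for all $k\le K$. Finally, replace $f_i$ by $\lambda^2f_i(\cdot/\lambda)$ with $\lambda^2=\Delta/F_0$. This preserves smoothness and multiplies the iterates and gradients by $\lambda$. Since $k+1\le m_k\le k_0(k+1)$, the claim follows.
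\end{proof}

\section{Proofs of Theorem~\ref{thm:two} and Corollary~\ref{cor:iff}}\label{app:two}
\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $0<a\le\sqrt{\Gamma_K}$, and define
\[
P_0=\Delta-\frac{a^2}{2L},\qquad P_{k+1}=\Big(1+\frac{LA\eta_k^2}2\Big)P_k+\frac{LC}4\eta_k^2-\eta_ka^2 .
\]
Multiplying by $w_{k+1}$ and summing gives, for $m\le K$,
\[
w_mP_m=\Delta+\frac C{2A}(1-w_m)-a^2\Big(\frac1{2L}+T_m\Big)\ge0 .
\]
Proposition~\ref{prop:real} therefore applies with $a_k=a$, $Y_k=\rho_k=0$, $S_k=P_k+a^2/(2L)$ and $\sigma_k^2=2AP_k+C$. The initial gap is $S_0=\Delta$. Taking $a^2=\Gamma_K$ proves the first claim and $W_K\ge\Gamma_K$.

If $(A+LB)\eta_{\max}\le1$, then $\hat w_k=w_k$ and $c_k\ge1-(A+2LB)\eta_{\max}/4\ge1/2$. The upper bounds follow from \eqref{eq:main}. As $a\downarrow0$, the final gap $S_K$ tends to half the right side of \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
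The ratio $\hat w_k/w_k$ is positive and eventually constant, and $c_k\ge(2-LB\eta_{\max})/4$. Thus \eqref{eq:main} gives $W_K=O(1/(1+T_K))$. Conversely, $W_K\ge\Gamma_K\ge\Delta/(1/(2L)+T_K)$. The upper bound shows that (a) implies (b), and (b) clearly implies (c). If $T_K$ is bounded, Proposition~\ref{prop:plane} gives a planar problem with $\inf_kG_k>0$. So (c) implies (a).

By \eqref{eq:summed}, $\sum_kw_{k+1}\eta_ku_k<\infty$ for $u_k=G_k$, and hence almost surely for $u_k=\norm{\nabla f(\bm x_k)}^2$. For $N<K$,
\[
(T_K-T_N)\min_{k\le K}u_k\le\sum_{k\ge N}w_{k+1}\eta_ku_k .
\]
Under (a), letting $K\to\infty$ and then $N\to\infty$ gives $T_K\min_{k\le K}u_k\to0$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:opt}}\label{app:exact}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The right side of \eqref{eq:ode} is Lipschitz in $(U,\gamma)$ and, for $t<1$, strictly decreasing in $\gamma$. So $U_\gamma$ depends continuously on $\gamma$, and $U_\gamma(t)$ is strictly decreasing in $\gamma$ for $t>0$. Moreover, $U_0\ge\Delta$, while $U_\gamma\le U_0$ and \eqref{eq:ode} give $U_\gamma(1)\to-\infty$ as $\gamma\to\infty$. Hence $\gamma(\zeta)$ exists and is unique. The minimum of $U_\gamma$ is positive for $\gamma<\gamma(\zeta)$ and negative for $\gamma>\gamma(\zeta)$. Below, $t_k=k/K$, and all asymptotic estimates are uniform in $k$.

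\emph{Upper bound.} Let $\gamma>\gamma(\zeta)$. Suppose that, for infinitely many $K$, some admissible problem has $G_k\ge\gamma/\sqrt K$ for all $k\le K$. We work along these $K$. Put $H_k=\E H(\bm x_k)$ and $\Phi_k=D_k-H_k$. By \eqref{eq:e2} and \eqref{eq:gap}, $0\le H_k\le D_k=O(1)$. Taking expectations in \eqref{eq:raw} and summing gives $\sum_{k<K}\eta_kH_k=O(1)$. Since $\zeta$ is bounded away from zero on each interval $[0,1-\delta]$, it follows that
\begin{equation}\label{eq:Hsmall}
\frac1K\sum_{k<K}H_k\to0 .
\end{equation}
Let $z(t,u)=\frac L2\zeta(t)^2(2Au+C)-\gamma\zeta(t)$. Inequality \eqref{eq:descent} and Lemma~\ref{lem:step} give
\[
D_{k+1}\le D_k+\frac{z(t_k,D_k)}K+o(1/K),\qquad\Phi_{k+1}\le\Phi_k+\frac{z(t_k,D_k)}{2K}+o(1/K).
\]
Take a Lipschitz function $\theta\colon[0,1]\to[0,1]$, and set $\Psi_k=D_k-\theta(t_k)H_k\ge0$. Combining the two inequalities with weights $1-\theta(t_{k+1})$ and $\theta(t_{k+1})$ yields
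\[
\Psi_{k+1}\le\Psi_k+\frac1K\Big(1-\frac{\theta(t_k)}2\Big)z(t_k,\Psi_k)+O(H_k/K)+o(1/K).
\]
Apart from the error terms, the right side is an increasing affine function of $\Psi_k$ with slope $1+O(1/K)$. The errors sum to $o(1)$ by \eqref{eq:Hsmall}, and $\Psi_0\le\Delta$. Comparison with Euler's method gives $\Psi_k\le U(t_k)+o(1)$, where
\[
U'=(1-\theta/2)\,z(t,U),\qquad U(0)=\Delta .
\]
Thus $U\ge0$ for every Lipschitz $\theta$. The solution of this linear equation depends continuously, in the uniform norm, on $\theta\in L^1$. Hence $U\ge0$ for every measurable $\theta$ with values in $[0,1]$. If $\theta$ is the indicator of $\{t:z(t,U_\gamma(t))>0\}$, the solution is $U_\gamma$. This contradicts $\gamma>\gamma(\zeta)$.

\emph{Lower bound.} Let $0<\gamma<\gamma(\zeta)$. By continuous dependence, there is $\varepsilon\in(0,1)$ such that the solution of
\[
U'=\varphi\big(\tfrac L2\zeta^2\Sigma-\gamma\zeta\big),\qquad\Sigma\coloneqq(1-\varepsilon)(2AU+C),\qquad U(0)=(1-\varepsilon)\Delta
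\]
is positive on $[0,1]$. With $y=\min\{\gamma,L\zeta\Sigma/2\}$, the equation reads
\begin{equation}\label{eq:split}
U'=\tfrac14L\zeta^2\Sigma-\tfrac12\zeta y-\zeta(\gamma-y).
\end{equation}
Choose $\delta\in(0,\gamma)$ with $4\delta\max\zeta<\varepsilon\min U$. Choose a Lipschitz function $\tilde y$ with $[y-2\delta]_+\le\tilde y\le[y-\delta]_+$, so that $\gamma-\tilde y\ge\delta$. Define
\begin{gather*}
a_k^2=\frac{\gamma-\tilde y(t_k)}{\sqrt K},\qquad\sigma_k^2=\Sigma(t_k)-\frac{2y(t_k)}{L\zeta(t_k)}\ge0\quad(k<K),\qquad S_0=(1-\varepsilon)\Delta,\\
Y_0=\frac{\tilde y(0)}{\sqrt K},\qquad Y_{k+1}=\max\Big\{(1-L\eta_k)^2Y_k,\ \frac{\tilde y(t_{k+1})}{\sqrt K}\Big\}.
\end{gather*}
Define $\rho_k$ by \eqref{eq:r2} and $S_k$ by \eqref{eq:r3}. We check the other hypotheses of Proposition~\ref{prop:real} for large $K$.

If $\tilde y(t_k)=\tilde y(t_{k+1})=0$, then $a_{k+1}=a_k$ and $\rho_k=0$. Otherwise $y\ge\delta$ at $t_k$ or $t_{k+1}$. Then $\zeta(t_k)$ is bounded away from zero, by uniform continuity and $y\le L\zeta\Sigma/2$. In this case $|a_{k+1}/a_k-1|=O(1/K)\le L\eta_k$. Moreover, $Y_k\ge\tilde y(t_k)/\sqrt K$ gives
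\[
\rho_k^2\le\frac{2L\eta_k\tilde y(t_k)+O(1/K)}{\sqrt K\,L^2\eta_k^2}\le\frac{2y(t_k)}{L\zeta(t_k)}+o(1).
\]
In both cases \eqref{eq:r1} holds and $\rho_k^2+\sigma_k^2\le\Sigma(t_k)+o(1)$. By \eqref{eq:r3} and \eqref{eq:split},
\[
K(S_{k+1}-S_k)=U'(t_k)-\zeta(t_k)\big(y(t_k)-\tilde y(t_k)\big)+o(1).
\]
Hence $S_k\ge U(t_k)-2\delta\max\zeta-o(1)$, and $S_k-a_k^2/(2L)\ge(1-\varepsilon/2)U(t_k)>0$ for large $K$. The right side of \eqref{eq:r4} is then at least $\Sigma(t_k)+\varepsilon A\min U$, so \eqref{eq:r4} holds. The initial gap $S_0+Y_0/(2L)$ is at most $\Delta$ for large $K$. Proposition~\ref{prop:real} now gives $W_K\ge\min_k(a_k^2+Y_k)\ge\gamma/\sqrt K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Let $\gamma=\gamma(\zeta)$ and $U=U_\gamma$. If $\zeta$ is constant, \eqref{eq:ode} is autonomous. Its solution reaches zero and is therefore strictly decreasing, so $\varphi$ acts as the identity and $U(1)=0$. Solving this linear equation gives the stated value.

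For a general profile, we have $\varphi(z)\ge\min\{z,0\}$. Minimizing the quadratic in $\zeta$ shows that $U'\ge-\gamma^2/(2L(2AU+C))$ before the first zero of $U$. Equivalently, $(AU^2+CU)'\ge-\gamma^2/(2L)$. Integrating up to that zero gives $A\Delta^2+C\Delta\le\gamma^2/(2L)$, that is, $\gamma\ge\gamma^\star$.

For $C>0$, define $U$ by $2AU(t)+C=\sqrt{(1-t)(2A\Delta+C)^2+tC^2}$. Then $U(0)=\Delta$, $U(1)=0$ and $U'=-(\gamma^\star)^2/(2L(2AU+C))$. This is \eqref{eq:ode} for $\zeta^\star$ and $\gamma^\star$, so $\gamma(\zeta^\star)=\gamma^\star$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ail} Alimisis, F., Islamov, R., Lucchi, A.: Why do we need warm-up? A theoretical perspective. arXiv:2510.03164 (2025)
\bibitem{bottou} Bottou, L., Curtis, F.E., Nocedal, J.: Optimization methods for large-scale machine learning. SIAM Review \textbf{60}(2), 223--311 (2018)
\bibitem{cr} Condat, L., Richt\'arik, P.: Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428 (2026)
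\bibitem{dd} Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM Journal on Optimization \textbf{29}(1), 207--239 (2019)
\bibitem{ds} Drori, Y., Shamir, O.: The complexity of finding stationary points with stochastic gradient descent. In: International Conference on Machine Learning (2020). arXiv:1910.01845
\bibitem{dutta} Dutta, A., Bergou, E.H., Boucherouite, S., Werge, N., Kandemir, M., Li, X.: Demystifying the myths and legends of nonconvex convergence of SGD. arXiv:2310.12969 (2023)
\bibitem{gl} Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization \textbf{23}(4), 2341--2368 (2013)
\bibitem{gower} Gower, R.M., Loizou, N., Qian, X., Sailanbayev, A., Shulgin, E., Richt\'arik, P.: SGD: General analysis and improved rates. In: International Conference on Machine Learning (2019)
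\bibitem{gs} Grimmer, B., Shen, Q.: Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048 (2026)
\bibitem{ki} Kawamoto, Y., Iiduka, H.: Convergence analysis of SGD under expected smoothness. arXiv:2510.20608 (2025)
\bibitem{kr} Khaled, A., Richt\'arik, P.: Better theory for SGD in the nonconvex world. Transactions on Machine Learning Research (2023). arXiv:2002.03329
\bibitem{rm} Robbins, H., Monro, S.: A stochastic approximation method. Annals of Mathematical Statistics \textbf{22}(3), 400--407 (1951)
\bibitem{rs} Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics, pp.\ 233--257. Academic Press (1971)
\bibitem{sgd} Sebbouh, O., Gower, R.M., Defazio, A.: Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In: Conference on Learning Theory (2021). arXiv:2006.07867
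\bibitem{thg} Taylor, A.B., Hendrickx, J.M., Glineur, F.: Exact worst-case performance of first-order methods for composite convex optimization. SIAM Journal on Optimization \textbf{27}(3), 1283--1313 (2017)
\bibitem{vaf} Vaidyan, K.K.T., Alacaoglu, A., Friedlander, M.P.: Last-iterate convergence of stochastic gradient methods for unbounded problems. arXiv:2611.07334 (2026)
\bibitem{wu} Wu, W.B.: Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499 (2026)
\end{thebibliography}

\end{document}
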